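# Reinforcement Learning for Long-Run Average Cost Without Exploration: A Threshold in the Two Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gosavi's Relaxed-SMART algorithm learns Q-factors on a fast time scale and the average cost on a slow one, and it relies on exploratory actions. We ask whether the noise in the slow estimate can replace exploration. We study a purely greedy version with shared step sizes of orders $k^{-a}$ and $k^{-b}$, where $0<a<b\le1$, and with self-transitions updated implicitly. The model is a finite, weakly communicating semi-Markov decision problem with bounded costs and with bounded sojourn times of at least one unit. If $2a<b$ and every suboptimal recurrent class is noisy, the realized average cost converges almost surely to the optimum from every initialization. If $2a>b$, every recurrent class traps the algorithm, with probability arbitrarily close to one, from suitable initializations. A noiseless class is such a trap for all exponents. In particular, every square-summable choice of the fast step size lies on the failing side. The line $2a=b$ is left open.

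**Keywords:** Reinforcement learning, Average cost, Two time scales, Exploration.

## 1 Introduction

Reinforcement learning (RL) solves Markov and semi-Markov decision problems (MDPs and SMDPs) from simulated transitions. It keeps a Q-factor for each state-action pair and updates the factor of the pair just used. An action whose factor looks poor may never be used again. The learner is therefore normally given random actions, bonuses or optimistic initial values.

The average cost algorithm of Gosavi [5], known as Relaxed-SMART, has an unusual feature. Its estimate of the average cost is computed from observed costs and times, and never reads the Q-factors. Hence nothing holds the common level of the factors in use at a fixed height. Errors in the estimate move these factors up and down together, while unused factors stand still. If the level rises far enough, an unused action becomes greedy. *Can this wandering do the work of exploration?*

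We show that the answer depends on the fast step size $\alpha_k\asymp k^{-a}$ and the slow step size $\beta_k\asymp k^{-b}$. Ordinary separation of time scales requires $\beta_k/\alpha_k\to0$. The relevant comparison here is between $\beta_k$ and $\alpha_k^2$.

- If $\beta_k/\alpha_k^2\to0$, the greedy algorithm attains the optimal average cost almost surely from every initialization, provided that no suboptimal recurrent class is noiseless (Theorem 1).
- If $\beta_k/\alpha_k^2\to\infty$, any recurrent class can trap it. A noiseless class can trap it whatever the exponents (Theorem 2).

These results concern finite, weakly communicating models with bounded costs and with sojourn times in $[1,t_{\max}]$. The noise may be arbitrarily small and may come from the transitions alone. For MDPs without self-transitions, our recursion is that of [5] with a shared step size. In general there are two small differences, described in Section 4.

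Section 2 reviews earlier work. Sections 3 and 4 define the model and the algorithm. Section 5 develops pathwise estimates, and Section 6 states and proves the two theorems. Section 7 concludes.

## 2 Overview of Earlier Work

SMART was introduced by Das, Gosavi, Mahadevan and Marchalleck [3], and its two-time-scale relaxation by Gosavi [5]. We use none of the convergence claims of [5].

Abounadi, Bertsekas and Borkar [1] began the convergence theory of average cost Q-learning. Wan, Naik and Sutton [13] broadened it, and Yu, Wan and Sutton [15] cover weakly communicating SMDPs. The theorems of [15] assume square-summable step sizes and a positive frequency of updates for every pair. Exploration is thus supplied from outside. Wei et al. [14] obtain regret bounds by adding bonuses to the update.

Greedy learning driven by optimism goes back to Korf [7] and to Barto, Bradtke and Singh [2]. For average reward, Ok and Tadepalli [10] proposed a model-based greedy method that explores through an optimistic estimate of the gain, and evaluated it experimentally.

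The closest theorem that we know is due to Gilboa and Schmeidler [4]. Their bandit player picks the arm with the best cumulative payoff relative to an aspiration level, which resembles our algorithm with one state. The player becomes optimal when the aspiration level is deliberately raised infinitely often. In Theorem 1, sampling error produces such episodes unaided.

Step sizes are known to matter for the self-exploration of *randomized* bandit rules. The linear reward-inaction scheme can be trapped when its steps are too large [8], whereas softmax gradient bandits succeed with any constant step [9]. Our rule is deterministic, and it fails when its fast steps are too small. We know of no earlier threshold of this kind between two time scales.

Three ideas in the proof have precedents. An exact relation between the gain estimate and the sum of the Q-factors is used for Differential Q-learning in [13]. Sums over the extreme coordinates are used for cut-balanced consensus by Hendrickx and Tsitsiklis [6]. Excluding a limit by giving the noise repeated chances follows Pemantle [11].

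## 3 Underlying Framework

The state space $S$ has $s$ elements, and the action sets $A(i)$ are finite. When action $u$ is used in state $i$, a cost $g$, a sojourn time $t$ and a next state $j$ are drawn from a joint law depending only on $(i,u)$. We assume that $g$ is bounded and that $1\le t\le t_{\max}$. An MDP has $t=1$.

Write $r(i,u)$ and $\tau(i,u)$ for the means of $g$ and $t$. Write $p(i,u,j)$ for the transition probabilities and $p_0$ for the smallest positive one.

A *class* $K$ is the set of pairs $(i,\pi(i))$, where $i$ ranges over a recurrent class of a deterministic stationary policy $\pi$. We also write $K$ for its set of states. Its average cost $\rho_K$ and bias $h_K$ satisfy
$$h_K(i)=r(i,u)-\rho_K\tau(i,u)+\sum_jp(i,u,j)h_K(j),\qquad (i,u)\in K.$$
We set $h_K=0$ outside $K$. The class is *noiseless* if $g-\rho_Kt+h_K(j)-h_K(i)=0$ almost surely for each of its pairs. Equivalently, the cumulative sum of $g-\rho_Kt$ has zero asymptotic variance in $K$.

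The model is *weakly communicating* if there is a set $S_c$ of states that is closed under all actions, contains every class, and in which each state can be reached from every other. The recurrent-state assumption of [5] implies this. The optimal average cost is then $\rho^*=\min_K\rho_K$. The Bellman equation
$$h^*(i)=\min_{u\in A(i)}\Big[r(i,u)-\rho^*\tau(i,u)+\sum_jp(i,u,j)h^*(j)\Big]\tag{1}$$
has a solution [12, 15]. Let $\pi^*$ attain the minima.

## 4 The Greedy Algorithm

### 4.1 The Updating Equations

Let $V_k(i)=\min_uQ_k(i,u)$. The algorithm keeps a greedy policy $\pi_k$. It changes the action at a state only when that action ceases to be a minimizer, and it breaks ties among the replacements in a fixed order.

In state $X_k$ it uses $u_k=\pi_k(X_k)$, observes $(g_k,t_k,X_{k+1})$, and sets
$$Q_{k+1}(X_k,u_k)=Q_k(X_k,u_k)+\alpha_k\big[g_k-\rho_kt_k+V_{k+1}(X_{k+1})-Q_k(X_k,u_k)\big],\tag{2}$$
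$$\rho_{k+1}=\rho_k+\beta_k(g_k-\rho_kt_k).\tag{3}$$
The other factors are unchanged. The step sizes are
$$\alpha_k=\alpha(k+\nu)^{-a},\qquad\beta_k=(k+\nu)^{-b},\qquad 0<a<b\le1,\quad0<\alpha\le\tfrac12,\quad\nu^b\ge t_{\max}.\tag{4}$$

If $X_{k+1}\ne X_k$, then $V_{k+1}(X_{k+1})=V_k(X_{k+1})$, and (2) is the usual update. On a self-transition, (2) is implicit. Let $q$ be the old factor, $W$ the least other factor at that state ($W=\infty$ if there is none), and $x=g_k-\rho_kt_k$. The unique solution is
$$\min\Big\{q+\frac{\alpha_kx}{1-\alpha_k},\ \ q+\alpha_k(x+W-q)\Big\}.$$
This is our first difference from [5].

For MDPs, (3) is equation (16) of [5]. For SMDPs, equation (18) of [5] can be rearranged into (3), with a step size divided by the elapsed time. Our second difference is that we use the deterministic step size in (4).

### 4.2 The Working Mechanism

The following description is only a guide. Along a greedy trajectory, the value terms in (2) nearly telescope. The sum of all the factors therefore moves by about $\alpha_k/\beta_k$ times the change in $\rho_k$. Under a fixed noisy policy, $\rho_k$ fluctuates on the scale $\sqrt{\beta_k}$. The factors in use then fluctuate on the scale $\alpha_k/\sqrt{\beta_k}\asymp k^{b/2-a}$, which grows when $2a<b$. The proof must show that changes of policy cannot absorb these fluctuations, and that the resulting trials do not spoil the average cost.

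## 5 The Pathwise Framework

In this section $S=S_c$, and the exponents are any that (4) permits. Unless stated otherwise, $C$ and the meaning of "large" may depend on the sample path but not on time indices. Let $\mathcal F_k$ be the history up to the choice of $u_k$.

By (3), $\rho_{k+1}$ is a convex combination of $\rho_k$ and $g_k/t_k$. So $\rho_k$ stays in a deterministic bounded interval. Let $C_0$ bound $|g-\rho t|$ for $\rho$ in that interval. Since $Q_k(X_k,u_k)=V_k(X_k)$, equation (2) reads
$$Q_{k+1}(X_k,u_k)=(1-\alpha_k)V_k(X_k)+\alpha_k\big[g_k-\rho_kt_k+e_k+V_k(X_{k+1})\big],\tag{5}$$
where $e_k=V_{k+1}(X_{k+1})-V_k(X_{k+1})$. This term vanishes except on self-transitions, where $|e_k|\le\alpha_k(C_0+|e_k|)$. Hence $|e_k|\le2C_0\alpha_k$.

Let $I_k(i,u)$ indicate that step $k$ uses $(i,u)$. A pair is *heavy* if $\sum_k\alpha_kI_k(i,u)=\infty$.

Time $n$ is a *switch time* if $\pi_n\ne\pi_{n-1}$. The switch times cut the time axis into closed intervals, called *stretches*; the last one may be unbounded. The *class of a stretch* is the class of its policy that the trajectory enters during the stretch. If none is entered, choose any class.

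### 5.1 Sampling Errors

For $c\in\mathbb R$ and $\phi:S\to\mathbb R$, put $f_k=g_k-ct_k+\phi(X_{k+1})$. Let $\bar f(i,u)$ be its mean when $(i,u)$ is used. The following lemma is proved in Appendix A.1.

**Lemma 1:** *Almost surely, the following hold for all $c$ and $\phi$.*

*(a) For every pair, every $\varepsilon>0$, all large $m$ and all $n>m$,*
$$\Big|\sum_{k=m}^{n-1}\alpha_kI_k(i,u)\big(f_k-\bar f(i,u)\big)\Big|\le\varepsilon+\varepsilon\sum_{k=m}^{n-1}\alpha_kI_k(i,u).$$
*The same is true with $f_k=\phi(X_{k+1})$.*

*(b) For $m<n$ and $n\ge2$, $\big|\sum_{k=m}^{n-1}(f_k-\bar f(X_k,u_k))\big|\le C\sqrt{(n-m)\log n}$.*

*(c) Let $N_m=\lceil c_0\log m\rceil$, for a suitable deterministic $c_0$. If $m$ is large and the $N_m$ steps starting at $m$ follow one policy, then $X_m,\dots,X_{m+N_m}$ include all states of one of its classes.*

We work on this event from now on. Put $\Pi_{m,n}=\prod_{k=m}^{n-1}(1-\beta_kt_k)$.

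**Lemma 2:** *We have $\Pi_{m,n}\le\beta_{n-1}/\beta_m$ and $\liminf\rho_n\ge\rho^*$. If $m$ is large and $[m,n]$ lies in a stretch of class $K$, then*
$$\big|\rho_n-\rho_K-\Pi_{m,n}(\rho_m-\rho_K)\big|\le C\beta_n\sqrt{\min(n-m,1/\beta_n)\log n}.\tag{6}$$

**Proof:** For any $c$, equation (3) gives
$$\rho_n-c=\Pi_{m,n}(\rho_m-c)+\sum_{k=m}^{n-1}w_k(g_k-ct_k),\qquad w_k=\beta_k\Pi_{k+1,n}.\tag{7}$$
Since $t_k\ge1$ and $1/\beta_{k+1}-1/\beta_k\le1$, the weights $w_k$ are nondecreasing and have sum at most 1. In particular $w_k\le\beta_{n-1}$, which gives the bound on $\Pi_{m,n}$.

Suppose that $\sum_{k=l}^{n-1}(g_k-ct_k)\le D\sqrt{n-l}$ for all $l\in[m,n)$. Summation by parts bounds the sum in (7) above by
$$D\sum_{k=m}^{n-1}\frac{w_k}{\sqrt{n-k}}\le3D\beta_{n-1}\sqrt{\min(n-m,1/\beta_{n-1})}.$$
For the last inequality, split the sum at $n-k=1/\beta_{n-1}$. The corresponding lower bound holds as well.

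For $c=\rho^*$, equation (1) and Lemma 1(b) give the lower hypothesis with $D=C\sqrt{\log n}$. Hence $\liminf\rho_n\ge\rho^*$.

For $c=\rho_K$, Lemma 1(b) with $\phi=h_K$ gives both hypotheses. Here we use Lemma 1(c): at most $\min(n-l,N_m)\le C\sqrt{(n-l)\log n}$ steps of $[l,n)$ are spent outside $K$. *Q.E.D.*

### 5.2 A Monotone Quantity

Let $H_k=\alpha_k/\beta_k$. Given a number $L$, define
$$\Theta_k=\sum_{i,u}\big(L-Q_k(i,u)\big),\qquad\theta_k=L-V_k(X_k),\qquad\Gamma_k=\frac{\Theta_k-\alpha_k\theta_k}{H_k},\qquad\Lambda_k=\rho_k+\Gamma_k.$$

**Lemma 3:** *As long as no Q-factor exceeds $L$, we have $\Gamma_k\ge0$ and*
$$\Lambda_k-\Lambda_{k+1}=\kappa_k\Gamma_{k+1},\tag{8}$$
*where $k\kappa_k\to b-a$ uniformly over sample paths and $L$. In particular, for large $k$, $\Lambda_k$ is nonincreasing and is at least $\rho_k$.*

**Proof:** Equations (2) and (3) give
$$(\Theta_k-\Theta_{k+1})/H_k=\rho_{k+1}-\rho_k+\beta_k(\theta_k-\theta_{k+1}).$$
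Rearranging,
$$\Lambda_k-\Lambda_{k+1}=\Theta_{k+1}\Big(\frac1{H_k}-\frac1{H_{k+1}}\Big)-(\beta_k-\beta_{k+1})\theta_{k+1}.$$
Now use $0\le\theta_{k+1}\le\Theta_{k+1}$, together with $H_{k+1}/H_k-1\sim(b-a)/k$ and $(\beta_k-\beta_{k+1})H_{k+1}=O(\alpha_k/k)$. *Q.E.D.*

### 5.3 Upper Bounds on the Q-Factors

**Lemma 4:** *Fix $(i,u)$, $c$, $\phi$ and $\delta>0$. For all large $m$, the following holds for every $n>m$ and every real $z$. Put $w=z+\bar f(i,u)+\delta$. Suppose that at each step $k\in[m,n)$ using $(i,u)$,*

*(i) $V_k(X_{k+1})\le z+\phi(X_{k+1})$, and*

*(ii) either $\rho_k\ge c$ or $Q_k(i,u)\le w$.*

*Then $Q_n(i,u)\le\max\{Q_m(i,u),w\}+\delta$. If the hypotheses hold for all $n$ and the pair is heavy, then $\limsup_nQ_n(i,u)\le w+\delta$.*

**Proof:** By (5) and (i), an update from a value at most $w$ ends at most at $w+C\alpha_k\le w+\delta/2$. Here $C$ does not depend on $z$.

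While the factor exceeds $w$, its increment is at most $\alpha_kI_k(f_k-\bar f-\delta+e_k)$. By Lemma 1(a), its total change over an interval of such steps is at most $\delta/2-(\delta/4)\sum\alpha_kI_k$. This proves the first assertion. It also shows that a heavy factor cannot stay above $w$ forever, which gives the second. *Q.E.D.*

Define the running maxima $\bar V_k(i)=\max_{l\le k}V_l(i)$ and $M_k=\max_i\bar V_k(i)$.

**Lemma 5:** *For all $k$, $i$ and $u$, we have $Q_k(i,u)\le M_k+C$ and $\bar V_k(i)\ge M_k-C$.*

**Proof:** The first bound follows from (5).

For the second, put $D_0=0$ and $D_{q+1}=(D_q+C_0+3)/p_0$. Let $c$ be the lower end of the interval containing all $\rho_k$. Fix a large $m$. It suffices to consider $n$ such that $M_n-D_s-2$ exceeds all factors up to time $m$, since $M_n$ is bounded on the remaining times.

Suppose that $q<s$, $\bar V_n(i)\ge M_n-D_q$ and $p(i,u,j)>0$, but that $\bar V_n(j)<M_n-D_{q+1}$. Apply Lemma 4 with $z=M_n$, $\phi=-D_{q+1}1_{\{j\}}$ and $\delta=1$. Since $\bar f(i,u)\le-D_q-3$, we obtain $Q_k(i,u)\le M_n-D_q-1$ for all $k\le n$. This contradicts the bound on $\bar V_n(i)$.

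Every state can be reached in fewer than $s$ transitions from a state attaining $M_n$. Hence $\bar V_n\ge M_n-D_s$. *Q.E.D.*

### 5.4 Lower Bounds on the Q-Factors

Call $d_k(i)=\bar V_k(i)-V_k(i)$ the *depth* of state $i$. Depths may become very large. The next lemma shows that the learner never leaves a very deep state behind.

**Lemma 6:** *For $n\ge2$, $\max_jd_n(j)\le d_n(X_n)+C\log n$. If $n$ is also a switch time, then $\max_jd_n(j)\le C\log n$.*

**Proof:** *Step 1: the depth recursion.* We claim that every factor at $i$, other than that of $\pi_k(i)$, is at least $\bar V_k(i)$. This holds initially. If the updated factor is at most $\bar V_k(i)$, it remains a minimizer. Otherwise all factors at $i$ are at least $\bar V_k(i)$, so $V_{k+1}(i)=\bar V_{k+1}(i)$. The claim follows by induction.

The same two cases show that a switch at step $k$ forces $d_{k+1}(X_k)=0$. With (5) and Lemma 5, they also give
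$$d_{k+1}(X_k)=\Big[d_k(X_k)+\alpha_k\big(d_k(X_{k+1})-d_k(X_k)+\xi_k\big)\Big]^+,\qquad|\xi_k|\le C_1,\tag{9}$$
for a path-dependent constant $C_1\ge1$. The other depths are unchanged.

Let $K_k$ be the class of $\pi_k$ containing $X_k$, and let $\mu_k=\min_{K_k}d_k$. If $X_k$ is transient under $\pi_k$, put $K_k=\emptyset$ and $\mu_k=0$. When $K_k\ne\emptyset$, it contains $X_{k+1}$, so (9) gives
$$\min_{K_k}d_{k+1}\ge\mu_k-C_1\alpha_k.\tag{10}$$
If there is no switch, then $K_{k+1}=K_k$. If there is one, the left side of (10) is zero.

Put $\hat d_k=d_k-\mu_k1_{K_k}$. It suffices to prove that $\hat d_n\le C\log n$. Indeed, $\mu_n\le d_n(X_n)$, which gives the first assertion. At a switch time $n$ we have $\mu_{n-1}\le C_1\alpha_{n-1}$, and one application of (9) gives the second.

*Step 2: a separated set of deep states.* Fix a large $k_0$. For $n>k_0$ let $G=G_0\log n$. Choose $G_0$, independently of $n$, so that $G\ge100sC_1N_n$ and $G$ exceeds every depth up to time $k_0$. Below, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $n$ and $G_0$. For $J\subseteq S$ define
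$$F_J(k)=\sum_{j\in J}\hat d_k(j)-G\sum_{q=1}^{|J|}(s+2-q).$$
We show that $F_J(k)\le G/4$ for all $J$ and all $k\le n$. Taking singletons then gives $\hat d_n\le(s+2)G$.

Suppose that the first violation occurs at time $n'\le n$, for the set $J$. Let $m-1\ge k_0$ be the last earlier time at which $F_J\le0$. Before $n'$ we have $\hat d\le(s+2)G$. The difference $d_k(X_{k+1})-d_k(X_k)$ is unchanged when $d$ is replaced by $\hat d$. By (9) and (10), each step before $n'$ therefore changes $d$ by $O(\alpha_kG)$ and raises $F_J$ by at most $O(\alpha_kG)$. In particular, $F_J(m)=o(G)$.

For $m\le k<n'$, compare $F_J>0$ with $F_{J\setminus\{j\}}\le G/4$ and $F_{J\cup\{i\}}\le G/4$. This gives
$$\hat d_k(j)\ge G,\qquad\hat d_k(j)-\hat d_k(i)\ge G/2\qquad(j\in J,\ i\notin J).\tag{11}$$

*Step 3: visits to $J$ reduce its depth.* A *run* is a maximal interval $[l,l')\subseteq[m,n')$ on which $X_k\in J$. By (11), no switch and no truncation in (9) occurs during a run. A run has at most $N_l$ steps. Otherwise Lemma 1(c) would give a nonempty $K_k\subseteq J$ during the run, whereas $\hat d_k$ vanishes somewhere on $K_k$.

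Every run, except possibly the last, ends with $X_{l'}\notin J$. Sum (9) over such a run, and replace $\alpha_k,d_k$ by $\alpha_l,d_l$. The error is $O(\alpha_lGN_l^2(\alpha_l+1/l))=o(\alpha_lG)$. The differences telescope to
$$d_l(X_{l'})-d_l(X_l)=\hat d_l(X_{l'})-\hat d_l(X_l)\le-G/2.$$
The equality holds because $K_l$ is empty or contains both states. The terms $\xi_k$ contribute at most $\alpha_lG/100$. So the run lowers $\sum_Jd$ by at least $\alpha_lG/4$. An unfinished last run changes this sum by $o(G)$, and steps outside runs do not change it.

*Step 4: the subtracted minimum.* Put $\omega_k=|J\cap K_k|\mu_k\ge0$, so that $\sum_J\hat d_k=\sum_Jd_k-\omega_k$. It remains to bound $\omega_m-\omega_{n'}$ from above, and we may assume $\omega_m>0$.

Let $m'$ be the first switch time after $m$, or $n'$ if that is earlier. On $[m,m')$ the trajectory stays in $K_m$, which meets $J$. By Lemma 1(c) and the bound on run lengths, each step of $[m,m')$ comes fewer than $3N_n$ steps after $m$ or after the start of a run. Using (10),
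$$\omega_m-\omega_{n'}\le sC_1\sum_{k=m}^{m'-1}\alpha_k\le\frac{3G}{100}\Big(\alpha_m+\sum_{\text{runs }[l,l')}\alpha_l\Big).$$
Together with Step 3, this gives $F_J(n')\le F_J(m)+o(G)<G/4$, a contradiction. *Q.E.D.*

## 6 Convergence Analysis of the Greedy Algorithm

**Theorem 1:** *Consider algorithm (2)–(4) on a finite, weakly communicating SMDP with bounded costs and sojourn times in $[1,t_{\max}]$. Suppose that $2a<b$ and that every noiseless class has average cost $\rho^*$. Then, for every $X_0$, $Q_0$ and $\rho_0$, almost surely*
$$\rho_n\to\rho^*\qquad\text{and}\qquad\frac{\sum_{k<n}g_k}{\sum_{k<n}t_k}\to\rho^*.$$
*If no class is noiseless, then almost surely every action at every state of $S_c$ is also used infinitely often.*

### 6.1 Proof

By Appendix A.2, the trajectory enters $S_c$ almost surely. Restarting at that time only changes $\nu$ and the initial values. So we may assume $S=S_c$.

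The second limit follows from the first, because summation by parts then gives
$$\sum_{k<n}(g_k-\rho_kt_k)=\sum_{k<n}\frac{\rho_{k+1}-\rho_k}{\beta_k}=o(n).$$
By Lemma 2, it remains to show that $\limsup\rho_n\le\rho^*$. We distinguish the paths on which $M_n$ is unbounded from those on which it is bounded.

#### 6.1.1 Unbounded Q-Factors

Suppose $M_n\to\infty$. By Lemma 5, every factor is unbounded, so every pair is used infinitely often. Put
$$U_n=\max_{k\le n}\max_i\big[Q_k(i,\pi^*(i))-h^*(i)\big].$$
Then $V_k\le U_k+h^*$ and $|U_k-M_k|\le C$. By (5), $U_{k+1}\le U_k+C\alpha_k$. Let $n_l$ be the first time at which $U\ge2l$. For large $l$ we have $U_{n_l}\le2l+1$.

Fix $\eta\in(0,1)$, and take $m=n_l$ and $n=n_{l+1}$. Choose $i$ with $Q_n(i,\pi^*(i))=U_n+h^*(i)$. Consider Lemma 4 for this pair, with
$$z=U_n,\qquad\phi=h^*,\qquad c=\rho^*+\eta,\qquad\delta=\eta/3.$$
Hypothesis (i) holds, and $\bar f(i,\pi^*(i))\le h^*(i)-\eta$. The conclusion of the lemma would give $U_n\le U_n-\eta/3$. So hypothesis (ii) fails at some $k_l\in[n_l,n_{l+1})$. At that time,
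$$\rho_{k_l}<\rho^*+\eta,\qquad V_{k_l}(X_{k_l})\ge M_{k_l}-C.$$

By Lemmas 5 and 6, every factor at time $k_l$ is at least $2l-C\log k_l$. Throughout $[k_l,k_{l+1}]$, every factor is at most $L=2l+C$. Lemma 3 with this $L$ gives
$$\rho_k\le\Lambda_{k_l}\le\rho^*+\eta+\frac{C\log k_l}{H_{k_l}},\qquad k_l\le k\le k_{l+1}.$$
Since $\eta$ is arbitrary, $\limsup\rho_k\le\rho^*$.

#### 6.1.2 Q-Factors Bounded Above

In this subsection and the next, we consider paths on which some integer $L$ bounds all factors from above. By Lemma 3, $\Lambda_n$ eventually decreases to a finite limit $c$. By Lemma 6,
$$\Gamma_n\le\frac{C\log n}{H_n}\qquad\text{at switch times } n\ge 2.\tag{12}$$

**Lemma 7:** *On these paths, $\rho_n\to c$. The heavy pairs contain a class, and every class that they contain has $\rho_K\ge c$.*

**Proof:** Suppose that there is a last stretch, of class $K$. Then $\rho_n\to\rho_K$ by (6). Since (8) gives $\sum\Gamma_n/n<\infty$, we have $c=\rho_K$.

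Otherwise, (12) shows that $\rho_n\to c$ along the switch times. Within a stretch $[m,n]$, the product $\Pi_{m,k}$ is monotone in $k$. By (6), $\rho_k$ therefore lies between $\rho_m$ and $\rho_n$, up to an error tending to zero. So $\rho_k\to c$.

At least one pair is heavy. By Lemma 1(a), every possible successor of a heavy pair has a heavy action. Hence the heavy pairs contain a class.

Suppose that such a class has $\rho_K<c$. Let $z_0=\max_{i\in K}\limsup_k(V_k(i)-h_K(i))$.

If $z_0=-\infty$, all states of $K$ eventually have positive depth, so their actions stop changing. These actions are those of $K$, since its pairs are heavy. The trajectory then stays in $K$, and $\rho_n\to\rho_K$, a contradiction.

If $z_0$ is finite, choose $c'\in(\rho_K,c)$ and $\delta=(c'-\rho_K)/4$. Apply Lemma 4 with $c'$, $\phi=h_K$ and $z=z_0+\delta$. For every $(i,u)\in K$ it gives
$$\limsup_kQ_k(i,u)\le z_0+h_K(i)-\delta.$$
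This contradicts the definition of $z_0$. *Q.E.D.*

The next lemma finds times at which a fluctuation of ordinary size would push $\rho$ above its ceiling $\Lambda$. It is here that we use $2a<b$.

**Lemma 8:** *Almost surely on these paths, there is an integer $R$ such that, for infinitely many $m$, some integer $\ell\in[m^{2a},1/\beta_m]$ satisfies*
$$\Lambda_m-c\le R/\sqrt\ell,\qquad\Gamma_m\le R\beta_m\sqrt\ell.\tag{13}$$

**Proof:** *Case 1: finitely many switches.* Fix a class $K$, an integer $L$ and a large deterministic $m_0$. Let $E_k\in\mathcal F_k$ be the event that steps $m_0,\dots,k$ use pairs of $K$. Let $E$ be the event that all the $E_k$ occur and that no factor ever exceeds $L$. Countably many such events cover this case, and $c=\rho_K$ on $E$. The constants in this case are deterministic.

Put $z_k=\rho_k-\rho_K+\beta_kh_K(X_k)$. Equation (3) gives
$$z_{k+1}=(1-\beta_kt_k)z_k+\beta_k\big[g_k-\rho_Kt_k+h_K(X_{k+1})-h_K(X_k)\big]+O(\beta_k^2).$$
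On $E_k$ the bracket has conditional mean zero. Since $z_k$ is bounded and $t_k\ge1$,
$$\mathbb E[z_{k+1}^2;E_{k+1}]\le(1-2\beta_k)\,\mathbb E[z_k^2;E_k]+C\beta_k^2.$$
Induction, using $\beta_{k+1}\ge\beta_k-\beta_k^2$, gives $\mathbb E[z_k^2;E_k]\le C\beta_k$. Hence $\mathbb E[|\rho_k-\rho_K|;E]\le Ck^{-b/2}$.

By (8), $\Lambda_{k+1}=(\Lambda_k+\kappa_k\rho_{k+1})/(1+\kappa_k)$ on $E$. Choose $\kappa$ with $b/2<\kappa<b-a$. For large $k$, the numbers $x_k=\mathbb E[|\Lambda_k-\rho_K|;E]$ satisfy
$$x_{k+1}\le(1-\kappa/k)x_k+Ck^{-1-b/2}.$$
Therefore $x_k=O(k^{-b/2})$. By Fatou's lemma, almost surely on $E$,
$$\liminf_k\frac{|\Lambda_k-c|+|\rho_k-c|}{\sqrt{\beta_k}}<\infty.$$
This gives (13) with $\ell=\lfloor1/\beta_m\rfloor$.

*Case 2: infinitely many switches.* Put
$$\varepsilon=\frac{b-2a}5,\qquad\ell_n=\lceil n^{b-\varepsilon}\rceil,\qquad\delta_n=n^{-a-3\varepsilon}\sqrt{\log n}.$$
At switch times, (12) gives $\Gamma_n\le Cn^{-a-5\varepsilon}\log n$. It suffices to show that
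$$\Lambda_n-c\le n^{-a-\varepsilon}\quad\text{at infinitely many switch times }n.\tag{14}$$
Indeed, (13) then holds at all large such times, with $R=1$ and $\ell=\lfloor n^{2a+2\varepsilon}\rfloor$.

Let $[m_0,n]$ be a late stretch, of class $K$, and put $m=\max(m_0,n-\ell_n)$. On $[m,n]$ the error in (6) is at most $C\delta_n$. So $\rho_k\ge\min(\rho_m,\rho_n)-C\delta_n$ there.

Let $\bar\Gamma=\max_{m\le k\le n}\Gamma_k$. Since $\ell_n=o(n)$, equation (8) gives $\Lambda_m-\Lambda_n\le\bar\Gamma/2$. Also $\Gamma_k\le(\Lambda_m-\Lambda_n)+\Gamma_n+\rho_n-\rho_k$. It follows that
$$\bar\Gamma\le2(\rho_n-\rho_m)^++C\delta_n.\tag{15}$$

Suppose first that $m=m_0$ for all late stretches. Then $\rho_n-\rho_m\le\Lambda_m-\rho_m=\Gamma_m\le C\delta_n$. By (15), $\Gamma_k\le C\delta_k$ for all large $k$. Summing (8) gives $\Lambda_n-c\le C\delta_n$, and (14) follows.

Otherwise, infinitely many stretches have $m=n-\ell_n>m_0$. We claim that all late ones have $\rho_K\le c$. If $\rho_K>c$, then $\rho_K-\rho_{m_0}$ is bounded away from zero, because there are finitely many classes. By (6), $\rho$ then rises by at least a constant times $m_0^{-\varepsilon}$ in the first $\ell_{m_0}$ steps of the stretch. This exceeds $\Gamma_{m_0}$ and contradicts $\rho_k\le\Lambda_{m_0}$.

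Next, $\rho_m-\rho_n\le C\delta_n$. This is trivial if $\rho_m<\rho_n$. Otherwise it follows from (15) and $\rho_m-\rho_n\le\Lambda_m-\Lambda_n+\Gamma_n$. By (6),
$$(1-\Pi_{m,n})(\rho_m-\rho_K)\le C\delta_n.$$
Since $1-\Pi_{m,n}\ge n^{-\varepsilon}/2$, we get $\rho_m-\rho_K\le Cn^\varepsilon\delta_n$. Applying (6) again,
$$\Lambda_n-c\le\Gamma_n+\rho_n-\rho_K\le Cn^\varepsilon\delta_n.$$
This proves (14). *Q.E.D.*

#### 6.1.3 The Effect of the Noise

For a set $B$ of pairs that contains a class, let $c_B$ be the least average cost of a class in $B$.

**Lemma 9:** *Almost surely, if the factors are bounded above, then the set $B$ of heavy pairs contains a noiseless class of average cost $c_B$.*

**Proof:** Fix integers $L$ and $R$. Fix a deterministic set $B$ that contains a class, but no noiseless class of cost $c_B$. Call $m$ *ripe* if (13), with $c_B$ in place of $c$, holds for some integer $\ell\in[m^{2a},1/\beta_m]$, and take the least such $\ell$. Ripeness and $\ell$ are $\mathcal F_m$-measurable.

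Let $E$ be the event that no factor ever exceeds $L$, that the heavy set is $B$, and that infinitely many times are ripe. Lemma 7 gives $c\le c_B$ when $B$ is the heavy set. By Lemma 8, it therefore suffices to show that $\mathbb P(E)=0$.

By Appendix A.3, there is a deterministic $\phi$ such that $g-c_Bt+\phi(j)-\phi(i)$ has nonnegative mean for every pair in $B$. Define
$$\zeta_k=\begin{cases}g_k-c_Bt_k+\phi(X_{k+1})-\phi(X_k)&\text{if }(X_k,u_k)\in B,\\1&\text{otherwise.}\end{cases}$$
For ripe $m$ and $m\le n\le m+\ell$, put
$$Y_n=\sum_{k=m}^{n-1}\frac{\beta_k}{\beta_m}\zeta_k.$$
The weights lie in $[1/2,1]$. Let $R'=R(1+t_{\max})+1$. Let $W_m$ be the event that $m$ is ripe and $\max_nY_n>R'\sqrt\ell$.

*On $E$, only finitely many $W_m$ occur.* For large ripe $m$ and all $k\ge m$, we have $\rho_k\le\Lambda_m\le c_B+R/\sqrt\ell$. Hence
$$\sum_{k=m}^{n-1}\beta_k(g_k-c_Bt_k)=\rho_n-\rho_m+\sum_{k=m}^{n-1}\beta_k(\rho_k-c_B)t_k\le R(1+t_{\max})\beta_m\sqrt\ell.$$
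The terms in $\phi$ contribute $O(1)$ to $Y_n$, by summation by parts. The number of steps of $[m,m+\ell)$ outside $B$ is at most
$$\frac2{\alpha_m}\sum_{k\ge m}\alpha_k1\{(X_k,u_k)\notin B\}=o(m^a)=o(\sqrt\ell).$$
Thus $Y_n\le R'\sqrt\ell$ for large ripe $m$.

*At large ripe times, $W_m$ has conditional probability bounded below.* The variables $\zeta_k$ are bounded and have nonnegative conditional means. Let $B_0$ be the set of pairs at which $\zeta_k=0$ almost surely. A class in $B_0$ would be noiseless and have cost $c_B$, so there is none. By Appendix A.2, any block of $s$ steps uses a pair outside $B_0$ with conditional probability at least $p_0^s$.

Since $e^x\ge1+x+x^2/4$ for $|x|\le1$, there is a deterministic $\sigma>0$ such that, for all small $\lambda>0$,
$$\mathbb E\big[e^{\lambda Y_{k+s}}\mid\mathcal F_k\big]\ge(1+\sigma\lambda^2)e^{\lambda Y_k}.$$
So $(1+\sigma\lambda^2)^{-q}e^{\lambda Y_{m+qs}}$, for $0\le q\le\lfloor\ell/s\rfloor$, is a submartingale. Take $\lambda=\gamma/\sqrt\ell$, and stop when $Y_{m+qs}$ first exceeds $R'\sqrt\ell$. For fixed $\gamma$ and large $m$, optional stopping gives
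$$1\le e^{\gamma R'+1}\Big(\mathbb P(W_m\mid\mathcal F_m)+e^{-\sigma\gamma^2/(2s)}\Big).$$
Choose $\gamma$ so that $e^{\gamma R'+1-\sigma\gamma^2/(2s)}\le1/2$. Then $\mathbb P(W_m\mid\mathcal F_m)\ge\frac12e^{-\gamma R'-1}$ at every large ripe time.

By Lévy's zero-one law, infinitely many $W_m$ occur almost surely whenever infinitely many times are ripe. Hence $\mathbb P(E)=0$. *Q.E.D.*

We can now finish the proof of Theorem 1. If the factors are bounded above, Lemmas 7 and 9 give a noiseless class $K$ with $\lim\rho_n\le\rho_K$. By hypothesis $\rho_K=\rho^*$, as required. If no class is noiseless, this case has probability zero. Section 6.1.1 then shows that every pair is used infinitely often. *Q.E.D.*

### 6.2 The Other Side of the Threshold

**Theorem 2:** *Consider algorithm (2)–(4) on a finite SMDP with bounded costs and sojourn times in $[1,t_{\max}]$. Let $K$ be a class, and suppose that $2a>b$ or that $K$ is noiseless. Fix $X_0\in K$, $\rho_0$ and the initial factors of the pairs in $K$. For every $\varepsilon>0$ there is a number $D$ with the following property. If all other factors at the states of $K$ initially exceed $D$, then with probability at least $1-\varepsilon$ only pairs of $K$ are ever used, and the realized average cost tends to $\rho_K$.*

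**Proof:** Run the algorithm on the reduced model that contains only the pairs of $K$. We show that $\sup_{k,i}|V_k(i)|<\infty$ almost surely. Then choose $D$ to bound this supremum with probability at least $1-\varepsilon$. On that event, the full and reduced algorithms agree when they use the same samples.

Now let $s=|K|$. Let $p(i,j)$ be the transition matrix of $K$ and $\varpi$ its stationary law. Write $V_k=v_k+x_k$, where the scalar $v_k$ is the mean of the coordinates of $V_k$.

*The vector $x_k$ is bounded.* Fix a small $\eta>0$. Cut the late times into intervals $[m,n)$ on which $\sigma=\sum\alpha_k$ lies in $[\eta,2\eta]$. On such an interval, (5) gives $|x_k-x_m|\le C\eta(|x_m|+1)$ in the Euclidean norm.

Count the transitions of the interval with weights $\alpha_k$. Inflow and outflow at each state differ by $O(\alpha_m)$. By Lemma 1(a) and the uniqueness of $\varpi$, the weight of the transitions from $i$ to $j$ is thus $\sigma\varpi(i)p(i,j)+o(1)$. Summing (5) gives
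$$|x_n|^2\le|x_m|^2-\sigma\sum_{i,j}\varpi(i)p(i,j)\big(x_m(i)-x_m(j)\big)^2+\big(C\eta^2+o(1)\big)|x_m|^2+C(|x_m|+1),$$
with $C$ independent of $\eta$. The coordinates of $x_m$ sum to zero and $K$ is irreducible, so the double sum is at least a positive constant times $|x_m|^2$. For small enough $\eta$, boundedness follows.

*The scalar $v_k$ is bounded.* Equations (2) and (3) give
$$(s-\alpha_k)(v_{k+1}-v_k)=H_k(\rho_{k+1}-\rho_k)+\alpha_k\big(x_{k+1}(X_{k+1})-x_k(X_k)\big).$$
Divide by $s-\alpha_k$ and sum by parts. We obtain
$$|v_n|\le C+CH_n|\rho_n-\rho_K|+C\sum_{k=1}^n\frac{H_k|\rho_k-\rho_K|}k.$$
By Lemma 2, $H_k|\rho_k-\rho_K|=O(k^{b/2-a}\sqrt{\log k})$. This suffices if $2a>b$.

If $K$ is noiseless, the sums of $g_k-\rho_Kt_k$ over intervals are bounded. Summation by parts in (7) then gives $|\rho_k-\rho_K|\le C\beta_k$. So $H_k|\rho_k-\rho_K|=O(k^{-a})$, which also suffices. *Q.E.D.*

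### 6.3 Some Remarks on the Threshold

- **Remark 1:** The customary condition $\sum\alpha_k^2<\infty$ means that $2a>1\ge b$, so it always falls under Theorem 2. For an MDP with $b=\nu=1$, $\rho_k$ is the sample mean used by SMART, and the threshold is $a=1/2$.

- **Remark 2:** For $2a<b$ and weakly communicating models, the two theorems give an exact criterion. The algorithm is almost surely optimal from every initialization if and only if no suboptimal class is noiseless.

- **Remark 3:** Theorem 1 concerns the cost actually incurred. It does not assert convergence of the factors or of the greedy policy. When no class is noiseless, the proof shows that the factors are unbounded.

- **Remark 4:** The implicit treatment of self-transitions makes (8) exact. The explicit update introduces terms of order $\alpha_k^2$ into the sum of the factors, and $\sum\alpha_k^2$ diverges when $2a<b$. We do not claim Theorem 1 for the explicit update on models with self-transitions.

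## 7 Conclusions

Within the family (2)–(4), and under the stated noise condition, the slow estimate generates enough exploration when $2a<b$. It gives no such guarantee when $2a>b$. The results are asymptotic, and the wait for a useful fluctuation may be long. Three questions remain open: (i) the behavior of noisy models on the line $2a=b$, (ii) the rate at which the average cost converges, and (iii) whether the threshold persists when step sizes are indexed by visit counts.

## A Appendix

### A.1 Proof of Lemma 1

By linearity, it suffices to treat $f_k=g_k$, $f_k=t_k$ and $f_k=1\{X_{k+1}=j\}$. Let $D>0$ bound $|f_k-\bar f|$.

(a) For fixed $m$, the process
$$\exp\Big(\pm\lambda\sum_{k=m}^{n-1}\alpha_kI_k(f_k-\bar f)-\frac{\lambda^2D^2}2\sum_{k=m}^{n-1}\alpha_k^2I_k\Big)$$
is a supermartingale. Take $\lambda=2\varepsilon/(D^2\alpha_m)$. By the maximal inequality, the bound fails for some $n$ with probability at most $2\exp(-2\varepsilon^2/(D^2\alpha_m))$. This is summable in $m$. Apply the Borel–Cantelli lemma for each rational $\varepsilon$.

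(b) By Azuma's inequality, with a large enough constant, the bound fails for a given $(m,n)$ with probability at most $2n^{-3}$. Sum over $m<n$ and apply the Borel–Cantelli lemma.

(c) Under a fixed policy, from any state, the chain enters and covers a class within $s+s^2$ steps with probability at least $p_0^{s+s^2}$. For large $c_0$, the probability of following the policy for $N_m$ steps without doing so is $O(m^{-2})$. There are finitely many policies, so the Borel–Cantelli lemma applies again. *Q.E.D.*

### A.2 Leaving a Set of Pairs

*If a set $B_0$ of pairs contains no class, then under any decision rule one of the next $s$ steps uses a pair outside $B_0$ with probability at least $p_0^s$.*

**Proof:** Put $S_0=S$. Let $S_{q+1}$ consist of the states having a pair in $B_0$ whose successors all lie in $S_q$. These sets decrease. They cannot stabilize at a nonempty set, since $B_0$ would then contain a class. So $S_s=\emptyset$.

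From a state outside $S_{q+1}$, any pair of $B_0$ leads outside $S_q$ with probability at least $p_0$. At a state outside $S_1$, no pair of $B_0$ is available. *Q.E.D.*

### A.3 A Bellman Inequality on a Set of Pairs

*If every class in $B$ has average cost at least $c$, then there is a function $\phi$ with*
$$r(i,u)-c\tau(i,u)+\sum_jp(i,u,j)\phi(j)\ge\phi(i)\qquad\text{for all }(i,u)\in B.$$

**Proof:** By Farkas' lemma, it suffices to show that $\sum x(i,u)\big(r(i,u)-c\tau(i,u)\big)\ge0$ for every $x\ge0$ that is supported on $B$ and satisfies
$$\sum_ux(j,u)=\sum_{i,u}x(i,u)p(i,u,j)\qquad\text{for all }j.$$
The support of a nonzero such $x$ contains a class. Subtract the largest possible multiple of that class's stationary law, and repeat. This writes $x$ as a nonnegative combination of stationary laws of classes in $B$, and each of these satisfies the inequality. *Q.E.D.*
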